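# A Necessary and Sufficient Condition for Example-Selection in SGD, and the Optimal Order for Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Meng and De Sa showed that SGD is fast when averages of consecutive example gradients are accurate, and used this to accelerate data augmentation with quasi-Monte Carlo (QMC). We give a condition that is both necessary and sufficient. It determines the worst-case non-convex rate of SGD, up to a logarithmic factor, for every example space, regularity class of the gradient noise, step size schedule, and finite-precision order that does not inspect gradients. We then find the best order for data augmentation. With $n$ examples and an $s$-dimensional augmentation of bounded variation, constant-step SGD under any such order needs $\Omega(\sqrt n\,\epsilon^{-3}\log^{s/2}(1/\epsilon))$ steps to reach gradient norm $\epsilon$. Periodically rescrambled Sobol sequences attain this up to a constant. In contrast, using one QMC sequence throughout training takes $\tilde\Theta(n\epsilon^{-3})$ steps. For Lipschitz augmentations it takes $\tilde\Theta(n\epsilon^{-2-s})$, which is worse than independent sampling once $s\ge3$.

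## 1 Introduction

Given examples $x$ distributed according to $\pi$ on a space $\mathcal X$, stochastic gradient descent (SGD) minimizes $f(w)=\int f(w;x)\,d\pi(x)$ through the updates

$$w_{t+1}=w_t-\alpha_t\nabla f(w_t;x_t).\tag{1}$$

The sequence $x_0,x_1,\dots$ is a design choice. Lu et al. (2022a) proved that if averages of $m$ consecutive example gradients have squared error $O(m^{-\gamma})$, then SGD finds an $\epsilon$-stationary point in $O(\epsilon^{-2-2/\gamma})$ steps. Their argument does not need $\mathcal X$ to be finite, which led them to drive data augmentation with a low-discrepancy sequence.

Two questions remain. Their condition is only sufficient, and it is evaluated along the iterates, so it does not identify the property of an order that sets the rate. Nor does it say which sequence is best on a continuous example space. We answer both. Informally: *an order is as good for SGD as it is for integrating functions that an observer of the order chooses a short time in advance.* This paper contributes the following.

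- We define a condition that involves no objective or iterates, and prove that it characterizes the worst-case rate. It covers finite sums, Hölder classes and Hardy–Krause classes alike (Section 3).
- We derive tight rates for existing methods. A single QMC sequence, even a scrambled one, can be polynomially slower than independent sampling. Echoing a buffer of examples gains at most logarithmic factors over one minibatch step (Section 4).
- We give an order for data augmentation that is optimal among all orders up to constant factors (Section 5).

## 2 Related Work

**General analyses of example order.** Further sufficient conditions were given by Mohtashami et al. (2022), Koloskova et al. (2024) and Li et al. (2025). The closest is that of Koloskova et al., who bound window errors conditionally on the entire past. Lower bounds are known for particular orders (Safran & Shamir, 2020; Even, 2023; Sarkar et al., 2026) and uniformly over permutations (Cha et al., 2023). These works do not match upper and lower bounds order by order.

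**Quasi-Monte Carlo.** Buchholz et al. (2018) draw an independently randomized QMC set for each minibatch. Lu et al. (2022a) and Chen et al. (2020) use one sequence for the whole run. Our optimal order combines the fresh randomization of the former with single-example updates. Its analysis uses the variance theory of Owen (1997; 1998), the Haar function argument of Roth (1954), and fooling functions in the manner of Bakhvalov (1959).

**Proof techniques.** Our upper bound combines virtual iterates (as in Koloskova et al., 2023), delayed conditioning (as in Even, 2023), and chaining over delays. Losses that make SGD record its data appear in Abbe & Sandon (2020) and Vansover-Hager et al. (2025). Our construction must also act on that record while respecting the smoothness, the noise regularity and the initial gap.

## 3 Forecast Averages and SGD Convergence

Let $\|g\|_\infty=\sup_x\|g(x)\|$. A *regularity norm* is a norm $\|\cdot\|_*$, possibly infinite, on measurable maps from $\mathcal X$ to Euclidean spaces. We require $\|g\|_\infty\le\|g\|_*$, and $\|Mg\|_*\le\|M\|\|g\|_*$ for linear maps $M$. The sup norm, Hölder norms and the Hardy–Krause norm all qualify.

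An *instance* is a family of losses and a starting point, in any dimension, satisfying two assumptions.

**Assumption 1.** *Each $\nabla f(\cdot\,;x)$ is $L$-Lipschitz, and $f(w_0)-\inf f\le\Delta$.*

**Assumption 2.** *For all $w$, $\|\nabla f(w;\cdot)-\nabla f(w)\|_*\le A$.*

An *order* is a random sequence $x_0,\dots,x_{T-1}$ whose law does not depend on the instance. The step sizes are $\alpha_t=\alpha\omega_t$. The shape $\omega_t\in(0,1]$ is arbitrary with $\max_t\omega_t=1$, and the scale $\alpha\in[0,2/L]$ is tuned. Call $\Omega_t=\sum_{t'<t}\omega_{t'}$ the *time* of step $t$, let $\Omega=\Omega_T$, and write

$$\operatorname{rms}(v_t)=\Big(\frac1\Omega\sum_{t<T}\omega_t\|v_t\|^2\Big)^{1/2},\qquad G=\operatorname{rms}(\nabla f(w_t)).$$

Fix $p\in(0,1)$. The rate $\mathcal R_p$ of an order is the infimum of those $\epsilon$ for which some $\alpha$ gives $\mathbf P(G>\epsilon)\le p$ on every instance. Requiring $\mathbf EG^2\le\epsilon^2$ instead defines $\mathcal R_{\rm ms}$. Markov's inequality gives $\mathcal R_p\le\mathcal R_{\rm ms}/\sqrt p$.

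**The condition.** A *test function* is a map $g$ with $\int g\,d\pi=0$ and $\|g\|_*\le A$. Its running average with integer window $m\ge1$ is

$$Z_0(g)=0,\qquad Z_{t+1}(g)=\Big(1-\frac{\omega_t}m\Big)Z_t(g)+\frac{\omega_t}m\,g(x_t).\tag2$$

**Definition 1 (Forecast).** Given a horizon $K$, assign step $t$ to block $b(t)=\lfloor\Omega_t/K\rfloor$. A *forecast* chooses a test function $g_b$ for each nonempty block $b$, using only the examples that precede block $b-1$. Set

$$\operatorname{err}(g)=\operatorname{rms}\big(Z_t(g_{b(t)})\big),\qquad \operatorname{size}(g)=\Big(\frac K\Omega\sum_{b\ge1}\|g_b\|_\infty^2\Big)^{1/2}.$$

Both quantities are at most $A$.

**Definition 2.** Let $J=\max\{0,\lceil\log_2(A/\epsilon)\rceil\}$. An order is *$(m,\epsilon)$-unpredictable* if, for all forecasts $g^0,\dots,g^J$ with horizons $m,2m,\dots,2^Jm$, with probability at least $1-p$,

$$\operatorname{err}(g^j)\le\epsilon+2^{-j}\operatorname{size}(g^j)\qquad\text{for all }j\le J.\tag3$$

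The last term is the price of changing the noise. To change it by $a$ in sup norm, the iterate must travel about $a/L$. Doing so in time $K$ with $\alpha\approx1/(Lm)$ takes gradients of size $am/K$.

The upper bounds rest on the following lemma, which allows different tolerances at different horizons.

**Lemma 1.** *Fix $m$, $J\ge0$ and numbers $\epsilon_j,\Phi_j\ge0$. Suppose that for all forecasts $g^j$ with horizons $2^jm$, where $g^j_0=0$ for $j<J$, with probability at least $1-p$,*

$$\operatorname{err}(g^j)\le\epsilon_j+\Phi_j2^{-j}\operatorname{size}(g^j)\ \ \text{for all }j<J,\qquad \operatorname{err}(g^J)\le\epsilon_J.$$

*Let $\Phi=1+\sum_{j<J}\Phi_j$ and $\alpha=1/(80\Phi Lm)$. Then on every instance, with probability at least $1-p$,*

$$G\le23\sqrt{\Phi L\Delta m/\Omega}+12\sum_{j\le J}\epsilon_j.$$

*The lemma also holds with $\operatorname{err}$, $\operatorname{size}$ and $G$ replaced by their $L^2(\mathbf P)$ norms.*

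Taking $\Phi_j=1$ and $\epsilon_j=\epsilon$ for $j<J$, and $\epsilon_J=2\epsilon$, gives sufficiency.

**Theorem 1 (Sufficiency).** *For an $(m,\epsilon)$-unpredictable order,*
$$\mathcal R_p\le23\sqrt{(J+1)L\Delta m/\Omega}+12(J+2)\epsilon.$$

The converse needs finite precision. An order has *resolution* $\theta\in(0,1]$ if it takes finitely many values and some mean-zero map $\iota$ with $\|\iota\|_*\le1$ satisfies $\|\iota(x)-\iota(x')\|\ge\theta$ whenever $x\ne x'$ can follow the same history. Deterministic orders have $\theta=1$. So do all orders on a finite dataset under the sup norm. Put

$$\ell(m,\epsilon)=\log\Big(2+\frac{mA}{\omega_{\min}\theta\epsilon}\Big).$$

**Theorem 2 (Necessity).** *Let $m\le\Omega$ and $\epsilon^2\le L\Delta m/\Omega$. Suppose an order of resolution $\theta$ is not $(m,\epsilon)$-unpredictable. Then for every $\alpha\in[0,2/L]$ some instance has*
$$\mathbf P\big(G\ge c\,\epsilon/\ell(m,\epsilon)\big)>p,$$
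*where $c>0$ is a universal constant.*

Together, these give the characterization.

**Theorem 3.** *Consider an order of resolution $\theta$, and let $\epsilon_m=\sqrt{L\Delta m/\Omega}$. Let $m^*$ be the least $m\le\Omega$ for which the order is $(m,\epsilon_m)$-unpredictable, or $m^*=\Omega$ if there is none. With $\ell=\ell(m^*,\epsilon_{m^*})$ and universal constants $c,C$,*

$$\frac c\ell\sqrt{\frac{L\Delta m^*}\Omega}\ \le\ \mathcal R_p\ \le\ C\ell\sqrt{\frac{L\Delta m^*}\Omega}.$$

With constant steps, then, $m^*$ is the number of SGD updates that are worth one exact gradient step. No stationarity, mixing or epoch structure is assumed.

## 4 Analysis of Existing Scan Orders

In Sections 4 and 5 the step size is constant and $L=A=\Delta=1$. Constants may depend on $p$ and on the parameters $s,r$ below. The symbol $\tilde\Theta$ also hides powers of $\log T$.

For data augmentation, $\mathcal X=\{1,\dots,n\}\times[0,1]^s$ with the uniform measure. The point $(i,\zeta)$ is example $i$ transformed with parameter $\zeta$. We consider two regularity norms.

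- **Hölder.** For $r\in(0,1]$, $\|g\|_*$ is $\|g\|_\infty$ plus the largest $r$-Hölder constant of the maps $g(i,\cdot)$. Set $\rho=r/s$.
- **Hardy–Krause.** Write $g(i,\zeta)=\mu_i([0,\zeta])$ for vector measures $\mu_i$, and let $\|g\|_*$ be their largest total variation. This is the measure form of the variation (Aistleitner & Dick, 2015) assumed bounded by Lu et al. (2022a). Set $\rho=1$.

**Augmentation with a single QMC sequence.** In a *single-sequence order*, each epoch is a permutation of the examples. Successive visits to an example use consecutive points of a Sobol sequence, beginning at a fixed index. The sequence may be shared or separate for each example. It may be unscrambled or Owen-scrambled once before training. Points are stored with between $\log_2T$ and $O(\log T)$ binary digits. This includes the Sobol scheme of Lu et al. (2022a).

**Proposition 1.** *In either class, for $T$ sufficiently large in terms of $n$, every single-sequence order has $\mathcal R_p=\tilde\Theta\big((n/T)^{\rho/(1+2\rho)}\big)$. That is, it needs $\tilde\Theta(n\epsilon^{-2-1/\rho})$ steps.*

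For the Hardy–Krause class, this shows that the factor $n$ in the bound of Lu et al. is real. For $\rho<1/2$, the rate is worse than the $O(\epsilon^{-4})$ of independent sampling (Ghadimi & Lan, 2013). This holds even though a scrambled sequence integrates every *fixed* Hölder function asymptotically better than independent samples do. The early points reveal the scramble, so the later points can be forecast.

**Data echoing.** Data echoing (Choi et al., 2019) reuses examples while new ones load. Draw $N$ buffers, each of $B$ independent uniform examples from a dataset of size $n$. Scan each buffer cyclically $q$ times, so that $T=NBq$. Here $\|\cdot\|_*$ is the sup norm.

**Proposition 2.** *If $q\ge2$, $N\ge4$ and $n\ge12NB$, then $\mathcal R_p^2=\tilde\Theta\big(1/N+1/\sqrt{NB}\big)$.*

This is the rate of one minibatch step per buffer. For convex losses, Agarwal et al. (2020) showed that batch echoing divides the first term by the echo factor. Proposition 2 rules out the analogous gain for these non-convex scans.

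## 5 An Optimal Example-Selection Method

The proof of Proposition 1 suggests a remedy: replace the scramble before the iterate can adapt to it.

> **Algorithm 1** SGD with rescrambled QMC augmentation
>
> **Input:** a period $m$ divisible by $n$, and a step size $\alpha\asymp1/(Lm)$.
>
> 1. Every $m$ steps, give each example a new, independently Owen-scrambled Sobol sequence.
> 2. In each epoch, visit the examples in a new uniformly random permutation.
> 3. On visiting example $i$, take the next point $\zeta$ of its sequence and apply (1) with $x_t=(i,\zeta)$.

**Theorem 4.** *Define*

$$m(\epsilon)=\begin{cases}\sqrt n\,\epsilon^{-1}\log^{s/2}(1/\epsilon)&\text{Hardy–Krause},\\ \sqrt n\,\epsilon^{-1}&\text{Hölder, }\rho>1/2,\\ (n^\rho/\epsilon)^{2/(1+2\rho)}&\text{Hölder, }\rho<1/2.\end{cases}$$

*There are constants $c,C>0$, depending only on $s$ and $r$, such that for all $\epsilon\le\epsilon_0(n,s,r)$:*

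*(a) Algorithm 1 with a period $m\asymp m(\epsilon)$ has $\mathcal R_{\rm ms}\le\epsilon$ whenever $T\ge C\,m(\epsilon)/\epsilon^2$.*

*(b) Every order with $\mathcal R_{\rm ms}\le\epsilon$ has $T\ge c\,m(\epsilon)/\epsilon^2$.*

Table 1: Steps needed to reach gradient norm $\epsilon$.

| Class | Single sequence | Algorithm 1 (optimal) |
|---|---|---|
| Hardy–Krause | $\tilde\Theta(n\epsilon^{-3})$ | $\Theta(\sqrt n\,\epsilon^{-3}\log^{s/2}\frac1\epsilon)$ |
| Hölder, $\rho>1/2$ | $\tilde\Theta(n\epsilon^{-2-1/\rho})$ | $\Theta(\sqrt n\,\epsilon^{-3})$ |
| Hölder, $\rho<1/2$ | $\tilde\Theta(n\epsilon^{-2-1/\rho})$ | $\Theta(\epsilon^{-2}(n^\rho/\epsilon)^{2/(1+2\rho)})$ |

Compared with the guarantee of Lu et al. (2022a), the first row takes the square root of both the factor $n$ and the factor $\log^s$. No order improves on it.

## 6 Conclusion

The worst-case rate of SGD under a given order is determined by how well the order integrates forecast functions. For data augmentation, this identifies periodic rescrambling as an optimal method.

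The results concern the averaged squared gradient norm on non-convex problems, rather than the best iterate or the strongly convex case. The instances in Theorem 2 can have very large dimension. Rules that inspect gradients, such as GraB (Lu et al., 2022b), lie outside the lower bounds.

# A Appendix

We use three elementary facts.

1. If $\bar v_t$ is the running average (2) of a sequence $v_t$, then $\operatorname{rms}(\bar v_t)\le\operatorname{rms}(v_t)$. To see this, sum the convexity inequality $\|\bar v_{t+1}\|^2\le(1-\omega_t/m)\|\bar v_t\|^2+(\omega_t/m)\|v_t\|^2$.
2. The steps whose times lie in an interval of length $K$ have total weight at most $K+1$. The weight is at least $K-1$ if the run outlasts the interval.
3. A nonnegative $C$-smooth function $W$ satisfies $\|\nabla W\|^2\le2CW$.

The *slope instance* is one-dimensional and noiseless. Let $v^2=\min\{\Delta/(2\alpha\Omega),L\Delta\}$ and $w_0=0$. The loss has slope $-v$ up to $\alpha v\Omega$ and then flattens with curvature $L$. Its gap is $\alpha v^2\Omega+v^2/(2L)\le\Delta$, and under every order

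$$G^2=\min\{\Delta/(2\alpha\Omega),\,L\Delta\}.\tag4$$

## A.1 Proof for Lemma 1

**A virtual iterate.** Starting from $z_0=0$, define

$$y_t=w_t+\alpha mz_t,\qquad e_t=\nabla f(y_t;\cdot)-\nabla f(y_t),\qquad z_{t+1}=\Big(1-\frac{\omega_t}m\Big)z_t+\frac{\omega_t}me_t(x_t).$$

Each $e_t$ is a test function determined by $x_0,\dots,x_{t-1}$. Substituting into (1) gives

$$y_{t+1}=y_t-\alpha_t(\nabla f(y_t)+\xi_t),\qquad \xi_t=z_t+\nabla f(w_t;x_t)-\nabla f(y_t;x_t).$$

Since $\alpha Lm\le1$, we have $\|\xi_t\|\le2\|z_t\|$. Smoothness gives

$$f(y_{t+1})\le f(y_t)-\tfrac{\alpha_t}2\|\nabla f(y_t)\|^2+\tfrac{\alpha_t}2\|\xi_t\|^2.$$

Put $z=\operatorname{rms}(z_t)$ and $D=\sqrt{2\Delta/(\alpha\Omega)}$. Summing yields $\operatorname{rms}(\nabla f(y_t))\le D+2z$.

Let $\delta_t=\|e_{t+1}-e_t\|_\infty/\omega_t$ and $M=\operatorname{rms}(\delta_t)$. The gradient error is $2L$-Lipschitz in $w$, so

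$$G\le D+3z,\qquad M\le2\alpha L(D+4z).\tag5$$

**Chaining over delays.** The difference $d_t=z_t-Z_t(e_t)$ satisfies

$$d_{t+1}=(1-\omega_t/m)d_t+Z_{t+1}(e_t-e_{t+1}).$$

Hence $\|d_t\|$ is at most the running average of $m\delta_t$, and $\operatorname{rms}(d_t)\le mM$.

At horizon $K=2^jm$, let $\gamma^j_b$ be $e_t$ at the first step of block $\max\{b-1,0\}$. Define forecasts

$$g^j_b=\tfrac12\big(\gamma^j_b-\gamma^{j+1}_{\lfloor b/2\rfloor}\big)\quad(j<J),\qquad g^J_b=\tfrac12\gamma^J_b.$$

For $j<J$ we have $g^j_0=0$, and $2g^j_b$ is a sum of increments of $e_t$ from blocks $b-3$ and $b-2$. By Cauchy–Schwarz,

$$\|2g^j_b\|_\infty^2\le3K\sum_{b(t)\in\{b-3,b-2\}}\omega_t\delta_t^2.$$

Summing over $b$ gives $2^{-j}\operatorname{size}(g^j)\le2mM$. The same argument at horizon $m$, on blocks $b-1$ and $b$, gives

$$\operatorname{rms}\big(\|e_t-\gamma^0_{b(t)}\|_\infty\big)\le\sqrt{12}\,mM\le4mM.$$

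At each step, the current values of $2g^0,\dots,2g^J$ sum to $\gamma^0_{b(t)}$. The triangle inequality and the hypothesis therefore give

$$z\le5mM+2\sum_j\operatorname{err}(g^j)\le5\Phi mM+2\sum_j\epsilon_j.$$

By (5) and the choice of $\alpha$, $5\Phi mM\le D/8+z/2$. So $z\le D/4+4\sum_j\epsilon_j$ and $G\le\frac74D+12\sum_j\epsilon_j$. Finally, $D^2=160\Phi L\Delta m/\Omega$. Taking $L^2$ norms in the same inequalities proves the second version. ∎

## A.2 Realizing a forecast by a smooth loss

Write $\ell=\ell(m,\epsilon)$ and $\Delta_0=\epsilon^2\Omega/m$. Constants in A.2 and A.3 are universal.

**Lemma 2.** *There is a constant $C_0\ge2$ with the following property. Let the order have resolution $\theta$, and let $m\le\Omega$, $\epsilon<A$, $\alpha\le1$ and $\alpha m\ge480\ell$. Let $g$ be a forecast with horizon $K=2^jm$ such that $2^{-j}\operatorname{size}(g)\le\epsilon$ and $\|g_b\|_*\le A'$ always. Then there are $C_0$-smooth losses with gap at most $C\Delta_0$ and noise norm at most $C(A'+\epsilon)$ such that, on every possible sequence,*

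$$G\ge\min\big\{\epsilon,\ \operatorname{err}(g)-\tfrac34\,2^{-j}\operatorname{size}(g)\big\}.$$

*Proof.* The loss records the history in very small coordinates. This record triggers unstable coordinates that slowly switch each $g_b$ on and off. The noise can stall a switch, but only by producing large gradients, and these pay for a stronger attempt.

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,\frac12]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le3$. Let $\bar\chi=1-\chi$. All derivatives of $\chi$ vanish wherever $\chi\in\{0,1\}$. Put $\kappa=\alpha m$ and $\Lambda=15\ell$, so that $m\ge\kappa\ge32\Lambda\ge480$. All coordinates start at zero. The loss is the sum of the terms in Steps 1–3.

**Step 1: memory.** Give a clock coordinate $\tau$ a potential with slope $-\epsilon/m$ up to $\alpha\epsilon\Omega/m$, which then flattens with curvature 1. Its gap is at most $2\Delta_0$. The clock visits the points $\tau_t=\alpha\epsilon\Omega_t/m$, which are at least $\nu=\alpha\omega_{\min}\epsilon/m$ apart.

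For each $t<T$, introduce a vector $q_t$ and add

$$-\nu\,\bar\chi(2|\tau-\tau_t|/\nu)\,\bar\chi(\|q_t\|/\nu)\,\langle q_t,\iota(x)\rangle.$$

These terms have disjoint supports and bounded Hessians. They have mean zero, and their gradients have the form $M(w)\iota(x)$ with $\|M(w)\|\le C\nu$. At step $t$, their only effect is to set $q_t=\alpha_t\nu\,\iota(x_t)$.

Thus, after a history $h$, the memory $\mu=(\tau,q_0,\dots,q_{T-1})$ is at a point $\mu_h$. Distinct possible histories give points at least $2\eta$ apart, where $\eta=\alpha\omega_{\min}\nu\theta/2$.

**Step 2: noise.** Add $\langle u_0,g_0(x)\rangle+\frac12\|u_0\|^2$ for block $0$.

A *piece* $P$ consists of a block $b\ge1$ and a possible history preceding block $b-1$. It determines a test function $g_P$. Omit the piece if $g_P=0$. Otherwise set

$$a_P=\|g_P\|_\infty,\qquad R_P^2=48\kappa a_P^2/\Lambda\ \ge a_P^2.$$

The piece has a vector $u_P$ and two *switches* $\sigma_P^\pm\in\mathbb R^{j+1}$. Dropping the subscript, define

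$$\varphi=\chi(\|\sigma^+\|/R)\,\bar\chi(2\|\sigma^-\|/R),\qquad \tilde\varphi=\chi(2\|\sigma^+\|/R)\,\bar\chi(\|\sigma^-\|/R).$$

Note that $\varphi>0$ implies $\tilde\varphi=1$.

Two distinct pieces *conflict* if their blocks are equal or differ by at least 3. Let $W_P=\sum_Qa_Q^2\tilde\varphi_Q$, summed over the pieces $Q$ that conflict with $P$. Add $\frac12\|u_P\|^2+H_P$, where

$$H_P(w;x)=\varphi_P\,\bar\chi(W_P/a_P^2)\,\bar\chi\big(\|u_P\|/(2a_P)\big)\,\langle u_P,g_P(x)\rangle.$$

The function $W_P$ is nonnegative, and it is $C$-smooth because its summands use disjoint variables. By fact 3, each of the three cutoff factors has gradient $O(1/a_P)$ and Hessian $O(1/a_P^2)$. Hence $H_P$ is $C$-smooth, and $\nabla H_P=M_P(w)g_P(x)$ with $\|M_P(w)\|\le C$.

If the cutoffs of two conflicting pieces were all nonzero at one point, we would have both $a_Q^2\le W_P<a_P^2$ and $a_P^2\le W_Q<a_Q^2$. So at every $w$, at most three of the $H_P$ have a nonzero gradient or Hessian. Their sum is therefore $C$-smooth, has mean zero, and has noise norm at most $CA'$.

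**Step 3: switching.** Fix a smooth even function $\psi$ with bounded second derivative, nondecreasing on $[0,\infty)$, with $\psi\le1$ and $\psi(y)=y^2/2$ on $[-1,1]$. For $0\le i\le j$, give coordinate $i$ of each switch the potential $-E_i\psi(\sigma_i/R)$, where

$$K_i=2^{-i}K/8,\qquad \beta_i=\frac{4\Lambda}{\alpha K_i}\le1,\qquad E_i=\beta_iR^2=\frac{192\,ma^2}{K_i}.$$

Let $U\le0$ be the sum of all these potentials, and let $\Delta_1=3840\Delta_0$. Add $U\bar\chi(-U/(2\Delta_1))$. This term is at least $-2\Delta_1$ and is $C$-smooth by fact 3. It has the gradient of $U$ wherever $U\ge-\Delta_1$.

For each history $h$ we choose below a set $S(h)$ of at most two switch coordinates, and add

$$-\eta^2\,\bar\chi(\|\mu-\mu_h\|/\eta)\sum_{y\in S(h)}\sin(y/\eta).$$

These terms have disjoint supports and bounded Hessians, and they exert no force on the memory at any $\mu_h$. After history $h$, they *trigger* the coordinates in $S(h)$, moving each from $0$ to $\alpha_t\eta$. Since $\alpha_t\eta\ge\omega_{\min}^3\theta\epsilon/(2m^4)$ and $R\le\sqrt{48m}\,A$,

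$$\log\big(R/(\alpha_t\eta)\big)\le\Lambda/2.\tag6$$

Only pieces consistent with the history are triggered. For the piece of block $b$, the switch $\sigma^+$ starts at time $(b-1)K$ and $\sigma^-$ starts at time $(b+1)K$. From its start, a switch has consecutive *attempts* $i=0,\dots,j$ of durations $K_i$, which total less than $K/4$. At the first step of attempt $i$, we trigger $\sigma_i$ if $\|\sigma\|<R$.

This defines $S(h)$ by induction on length, because the iterate after $h$ depends only on $h$ and on the sets chosen for its proper prefixes.

The losses are now $C_0$-smooth with the claimed noise norm. Their mean consists of the clock potential, the truncated $U$, the triggers and $\frac12\|u\|^2$, where $u$ collects $u_0$ and all $u_P$. So the gap is at most $C\Delta_0$, and

$$\nabla_uf=u,\qquad G\ge\operatorname{rms}(u_t).\tag7$$

**Step 4: the switches finish on time.** Fix a possible sequence with $G\le\epsilon$, since otherwise there is nothing to prove. We show by induction that at every iterate

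$$U\ge-\Delta_1,\qquad\text{and}\qquad W_P=0\ \text{ whenever }\varphi_P>0.\tag8$$

Assume (8) at all earlier iterates. Up to the current iterate, each piece then satisfies

$$u_{t+1}=(1-\alpha_t)u_t-\alpha_t\varphi_tg_P(x_t),\qquad \|u_t\|\le a.\tag9$$

Untriggered switch coordinates stay at zero. While $\|\sigma\|<R$, a previously triggered coordinate $\sigma_i$ is multiplied at step $t$ by $1+\alpha_t\beta_i-\lambda_t$. The term $\lambda_t$ comes from $H_P$, and

$$|\lambda_t|\le\alpha_t\frac{24a\|u_t\|}{R^2}=\frac{\omega_t\Lambda\|u_t\|}{2ma}\le\frac12.$$

The coordinate therefore stays positive, and its logarithm grows by at least

$$\frac{\alpha_t\beta_i}2-2|\lambda_t|\ge\omega_t\Lambda\Big(\frac2{K_i}-\frac{\|u_t\|}{ma}\Big).$$

Once $\|\sigma\|\ge R$, the force from $H_P$ vanishes and no coordinate decreases. The switch is then permanently finished.

Suppose attempt $i$ ends with the switch unfinished. Its steps after the trigger have weight at least $K_i-2\ge3K_i/4$. Comparing the growth bound with (6) gives $\sum\omega_t\|u_t\|>ma$ over the attempt. The attempt has weight at most $2K_i$, which has two consequences:

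- Attempt $j$ cannot fail, because $2K_j=m/4$ and $\|u_t\|\le a$.
- If attempt $i<j$ fails, Cauchy–Schwarz gives $\sum\omega_t\|u_t\|^2>m^2a^2/(2K_i)$. Hence $E_{i+1}\le(768/m)\sum\omega_t\|u_t\|^2$.

By the first point, a piece of block $b$ has $\tilde\varphi\ne0$ only at times in $[(b-1)K,(b+\frac54)K)$. Only one piece per block is triggered, so conflicting pieces are never active together. This is the second half of (8).

For the first half, $-U$ is at most the sum of $E_i$ over the triggered coordinates. First attempts contribute at most

$$\frac{3072\,m}K\sum_{b\ge1}\|g_b\|_\infty^2=\frac{3072\,\Omega}m\big(2^{-j}\operatorname{size}(g)\big)^2\le3072\Delta_0.$$

Each later attempt is charged to the failure before it. Different failures involve different steps or different vectors $u_P$. By (7), later attempts contribute at most $768\,\Omega G^2/m\le768\Delta_0$. This proves (8).

**Step 5: the gradient controls the forecast error.** Fix a triggered piece. Let $Y_t$ and $\bar u_t$ be the running averages (2) of $\varphi_tg_P(x_t)$ and of $u_t$. Then

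$$Y_t=-\kappa^{-1}u_t-(1-\kappa^{-1})\bar u_t.$$

Indeed, both sides vanish at $t=0$, and by (9) they obey the same recursion. Fact 1 gives $\operatorname{rms}(Y_t)\le\operatorname{rms}(u_{P,t})$. The same holds for block $0$, where $\varphi\equiv1$ and $Y_t=Z_t(g_0)$.

For $b\ge1$, we have $\varphi=1$ from time $(b-\frac34)K$ to the end of block $b$. For $t$ in block $b$, the earlier steps carry weight at most $e^{-(3K/4-1)/m}\le e^{-0.7K/m}$ in (2). Thus

$$\|Z_t(g_b)-Y_t\|\le0.53\cdot2^{-j}\|g_b\|_\infty.$$

Each block has weight at most $K+1\le1.01K$. Summing squares over blocks, and using the triangle inequality and (7), gives $\operatorname{err}(g)\le G+\frac342^{-j}\operatorname{size}(g)$. ∎

## A.3 Proofs for Theorems 2 and 3

**Theorem 2.** Failure of (3) forces $\epsilon<A$. Replacing each loss $F(w)$ by $F(\lambda w)/\lambda$ preserves gradients, $A$ and $L\Delta$, and it preserves $\alpha L$ after rescaling $\alpha$. We may therefore assume $L=C_0$, so that $\alpha\le1$.

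If $\alpha m<480\ell$, then (4) gives $G^2\ge c\epsilon^2/\ell$, which suffices. Otherwise, take forecasts $g^0,\dots,g^J$ for which (3) fails with probability greater than $p$.

For $0\le i,j\le J$, let $g^{j,i}$ equal $2^{-i}g^j$ until the first block whose inclusion would make $2^{-j}\operatorname{size}$ exceed $\epsilon$. From that block on, let it be zero. This is a forecast, and Lemma 2 applies to it with $A'=2^{-i}A$.

Consider a sequence on which (3) fails at level $j$. Choose the least $i\ge0$ such that
$$Q=2^{-i-j}\operatorname{size}(g^j)\le\epsilon.$$
Then $i\le J$, no truncation occurs, and $\operatorname{err}(g^{j,i})>2^{-i}\epsilon+Q$. Either $i=0$ or $Q>\epsilon/2$. In both cases Lemma 2 gives $G\ge\epsilon/8$ for the pair $(j,i)$.

Sum all $(J+1)^2$ losses on separate coordinates. The sum is $C_0$-smooth. Its gap is at most $C(J+1)^2\Delta$, because $\Delta_0\le L\Delta$. Its noise norm is at most

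$$C\sum_{i,j}(2^{-i}A+\epsilon)\le C'(J+1)A.$$

Finally, replace each loss $F(w)$ by $\lambda^2F(w/\lambda)$ with $\lambda=c/(J+1)$. This preserves smoothness and scales iterates and gradients by $\lambda$. The result is an instance with $G\ge\lambda\epsilon/8$ whenever (3) fails. Since $J+1\le C\ell$, the theorem follows. ∎

**Theorem 3.** The upper bound is Theorem 1. If no window qualifies, use $\alpha=0$ and $\|\nabla f(w_0)\|^2\le2L\Delta$.

For the lower bound, use (4) when $m^*=1$. Otherwise apply Theorem 2 with $m=\lceil m^*\rceil-1\ge m^*/2$ and $\epsilon=\epsilon_m$. Here $\ell(m,\epsilon_m)\le\ell$, because $m/\epsilon_m$ increases with $m$. ∎

## A.4 Facts about Sobol sequences

A *net* is a run of $2^k$ Sobol points starting at an index divisible by $2^k$. Any run of consecutive points splits into nets, with at most two of each size. We use two published results.

**(N1)** (Niederreiter, 1992.) There is $t_0=t_0(s)$ such that a net of size $2^k$ has exactly $2^k|Q|$ points in every dyadic box $Q$ of volume $|Q|\ge2^{t_0-k}$. In any axis-parallel box $Q$, its count differs from $2^k|Q|$ by $O((k+1)^{s-1})$.

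**(N2)** (Owen, 1997; 1998.) Owen scrambling independently swaps the halves of each dyadic interval in each coordinate with probability $1/2$. It preserves (N1) almost surely and makes each point uniform. A scrambled net of size $2^k$ satisfies $\mathbf E\|\sum_t\phi(\zeta_t)\|^2\le C2^k\|\phi\|_2^2$ for every mean-zero $\phi\in L^2$.

Write $\phi=\sum_{\mathbf l}\phi_{\mathbf l}$ for the tensor Haar decomposition, indexed so that $\phi_{\mathbf l}$ is constant on dyadic boxes with sides $2^{-l_1},\dots,2^{-l_s}$. Let $|\mathbf l|=\sum_il_i$. The next lemma is a form of Owen's variance decomposition.

**Lemma 3.** *For mean-zero $\phi$ and any $k$ consecutive scrambled points,*
$$\mathbf E\Big\|\sum_t\phi(\zeta_t)\Big\|^2\le C\sum_{\mathbf l}\min\{k,2^{|\mathbf l|}\}\,\|\phi_{\mathbf l}\|_2^2.$$

*Proof.* Two distinct tensor Haar functions differ in some coordinate. Swapping the halves of the support of the finer factor (either one, in a tie) negates one function and fixes the other. This swap preserves the law of the scrambled points, so the two sums are uncorrelated.

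It thus suffices to treat a single $\phi_{\mathbf l}$. Nets of size at least $2^{|\mathbf l|+t_0}$ contribute zero by (N1). For the others, apply (N2) and Minkowski's inequality, and sum the geometric series. ∎

## A.5 Proof for Proposition 1 (Single QMC sequence)

Let $m=\lceil n(T/n)^{1/(1+2\rho)}\rceil$. Both $\sqrt{m/T}$ and $(n/m)^\rho$ are then of the claimed order.

**Upper bound.** By (N1), the sum of $g(i,\cdot)$ over a net of size $k\le T$ differs from $k\int g(i,\zeta)\,d\zeta$ by $\tilde O(k^{1-\rho})$. In the Hölder case, compare $g(i,\cdot)$ with its averages on dyadic cubes of volume $\asymp1/k$. In the Hardy–Krause case, integrate the box discrepancy against $\mu_i$.

The integrals cancel over complete epochs. So the sum of any test function over $k$ consecutive steps is $\tilde O(n(1+k/n)^{1-\rho})$. Summation by parts gives $\|Z_t(g)\|=\tilde O((n/m)^\rho)$ for all $g$ and $t$, and Theorem 1 applies.

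**Lower bound.** Consider the Hölder class and let $K=16m$. By step $T/2$, each example has received a whole net of size at least $cT/n$. By (N1), this reveals its scramble to depth $\log_2(T/n)-O(1)$ in each coordinate. All its later points are therefore known to within $Cn/T$.

Take a block $b$ with $(b-1)K\ge T/2$. Example $i$ receives at most $3K/n$ points in the epochs that meet blocks $b-1$ and $b$. Let $D_i(\zeta)$ be the distance to their predicted positions. Choose $h=c(n/K)^{1/s}\le1$ so that $\{D_i\le2h\}$ has volume at most $1/2$. For large $T$, the prediction error is below $h$. Define

$$\phi(i,\zeta)=\min\{h,(D_i(\zeta)-h)_+\}^r,\qquad g_b=\tfrac12\Big(\phi-\int\phi\,d\pi\Big).$$

On the other blocks set $g_b=0$.

Each nonzero $g_b$ has $\|g_b\|_*\le1$ and $\|g_b\|_\infty\le h^r/2$. It also satisfies $g_b(x_t)\le-h^r/4$ throughout blocks $b-1$ and $b$. Within block $b$, those steps carry weight at least $1-e^{-16}$ in (2), so $|Z_t(g_b)|\ge h^r/5$. These blocks contain at least $T/4$ steps. Hence

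$$\operatorname{err}(g)\ge h^r/10,\qquad 2^{-4}\operatorname{size}(g)\le h^r/32.$$

So (3) fails surely at $j=4$ for $\epsilon=\min\{h^r/16,\sqrt{m/T}\}$.

For the Hardy–Krause class, use the same construction on the first coordinate of $\zeta$, with $r=s=1$. A 1-Lipschitz function on $[0,1]$ has variation at most 1.

Finally, let $\mathbf e_i$ be the standard basis vectors. A small multiple of the centered map $(i,\zeta)\mapsto(\mathbf e_i,\zeta)$ shows that the resolution is $T^{-O(1)}$. Theorem 2 completes the proof. ∎

## A.6 Proof for Proposition 2 (Data echoing)

**Upper bound.** Let $m\ge Bq$ and $K=2^jm$. For $t$ in block $b\ge1$, the buffers begun before block $b-1$ carry weight at most $e^{1-2^j}\le2^{-j}$ in $Z_t(g_b)$. For $b=0$ there are no such buffers.

The remaining draws are independent of $g_b$ and of each other, and each has total weight at most $q/m$. Their contribution therefore has mean square at most $\delta^2=q/m$.

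Apply the $L^2$ version of Lemma 1 with $J=\lceil\log_2(1/\delta)\rceil$, $\Phi_j=1$ and $\epsilon_j=2\delta$. This gives $\mathcal R_{\rm ms}^2=\tilde O(m/T+q/m)$. Take $m=\max\{Bq,\lceil q\sqrt{NB}\rceil\}$.

**The term $1/N$.** If $Bq<64$, use (4). Otherwise let $m=\lfloor Bq/64\rfloor$ and $K=16m$. Set $g_b=\mathbf 1_S-\pi(S)$, where $S$ is the set of examples seen before block $b-1$. Note that $\pi(S)\le1/12$.

Call a step *late* if it lies in the last $\lfloor q/2\rfloor$ passes over its buffer. At least a third of all steps are late. The example of a late step was also used at least $Bq/2\ge2K$ steps earlier. Hence $Z_t(g_{b(t)})$ is at least the running average of the indicator of late steps, minus $1/12$. Averaging over $t$ gives

$$\operatorname{err}(g)\ge\tfrac13-\tfrac mT-\tfrac1{12}>\tfrac18.$$

So (3) fails at $j=4$ with $\epsilon=\sqrt{m/T}\le1/16$. Here $\epsilon^2\asymp1/N$, and Theorem 2 applies.

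**The term $1/\sqrt{NB}$.** This term matters only if $N\ge B$. Let $m=\lfloor q\sqrt{NB}\rfloor$, so that $Bq\le m\le T/2$. Use the constant forecast $g(x)=\mathbf e_x-\pi$.

For $t\ge m$, the last $m$ steps carry weight at least $1/2$ and involve at most $3m/q$ distinct examples. Thus

$$\|Z_t(g)\|^2\ge\frac q{12m}-\frac1n\ge\frac q{24m},$$

and $\operatorname{err}(g)\ge\frac17\sqrt{q/m}$. So (3) fails at $j=J$ with $\epsilon=\frac1{15}\sqrt{q/m}\le\sqrt{m/T}$. Apply Theorem 2 again. ∎

## A.7 Proof for Theorem 4 (Optimal order)

In the three cases of the theorem, let $V(k)$ be $\log^s(2k)$, $1$ and $k^{1-2\rho}$ respectively. Put $\delta(m)=\sqrt{nV(m/n)}/m$. For small $\epsilon$, we have $\delta(m(\epsilon))\asymp\epsilon$. Write $S_{t,k}(g)=\sum_{t'=t}^{t+k-1}g(x_{t'})$.

**Part (a).** Let $g$ be a test function, and let $\phi$ be $g(i,\cdot)$ minus its integral.

In the Hardy–Krause case, $\|\phi_{\mathbf l}\|_2^2\le C2^{-|\mathbf l|}$. This holds for the indicators $\mathbf 1\{\zeta\ge a\}$, which have at most one nonzero Haar coefficient per level. It extends to $\phi$ by integration against $\mu_i$.

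In the Hölder case, approximation by averages on dyadic cubes gives $\sum_{|\mathbf l|\ge l}\|\phi_{\mathbf l}\|_2^2\le C2^{-2\rho l}$. In all cases, the bound of Lemma 3 is at most $C\min\{V(k),k\|g\|_\infty^2\}$.

Let $t$ begin a period and let $k\le m$. Given the permutations, the centered sums for different examples are independent and have mean zero. The integrals $\int g(i,\zeta)\,d\zeta$ cancel over full epochs. In the last, partial epoch they are sampled without replacement and contribute mean square at most $\min\{k,n\}\|g\|_\infty^2$. Therefore

$$\mathbf E\|S_{t,k}(g)\|^2\le C\min\{m^2\delta(m)^2,\ m\|g\|_\infty^2\}.\tag{10}$$

Now take a forecast with horizon $2^jm$ and a step $t$ in block $b$. The steps before block $b-1$ carry weight at most $e^{-2^j}$ in $Z_t(g_b)$. All later periods are independent of $g_b$. By summation by parts, their contribution is a combination of within-period prefix sums whose coefficients total at most $C/m$ in absolute value.

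Choose $J$ with $\sqrt m\le2^J<2\sqrt m$. By (10) and Minkowski's inequality, the $L^2$ hypotheses of Lemma 1 hold with

$$\epsilon_j=0,\quad \Phi_j=\frac{C2^j}{\sqrt m}+2^je^{-2^j}\quad(j<J),\qquad \epsilon_J=C\delta(m)+e^{-\sqrt m}.$$

Here $\sum_j\Phi_j=O(1)$ and $\epsilon_J=O(\delta(m))$. Hence $\mathcal R_{\rm ms}\le C(\sqrt{m/T}+\delta(m))$, which proves (a).

**Part (b).** Suppose some $\alpha\le2$ gives $\mathbf EG^2\le4\epsilon^2$ on all instances. Let $m=\lfloor c_1m(\epsilon)\rfloor$ for a small constant $c_1$.

By (4), $T\ge1/(8\alpha\epsilon^2)$, so it suffices to show that $\alpha<1/m$. The same bound gives $T\ge2m$ for small $\epsilon$, because $m(\epsilon)=o(\epsilon^{-2})$.

Assume $\alpha\ge1/m$. For a test function $g$, take $f(w;x)=\frac12\|w\|^2+\langle w,g(x)\rangle$ and $w_0=0$. Then $\nabla f(w)=w$, and

$$S_{t,k}(g)=\frac{w_t-w_{t+k}}\alpha-\sum_{t'=t}^{t+k-1}w_{t'}.$$

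For every $k\le m$, Minkowski's inequality gives

$$G^2\ge\frac1{18m^2}\cdot\frac1{T-k}\sum_{t<T-k}\|S_{t,k}(g)\|^2.\tag{11}$$

We will find $g$ with $\mathbf EG^2\ge c\,\delta(m)^2$. This exceeds $4\epsilon^2$ when $c_1$ is small, which is the desired contradiction.

*Hölder class.* Take $k=m$ if $\rho<1/2$, and $k=n$ if $\rho>1/2$. Choose a grid of mesh $h$ with $h^s\asymp n/k$ and $h^s\le2^{-s-2}n/k$. Let $\phi(\zeta)$ be the vector of its multilinear hat functions, and set $F(i,\zeta)=\mathbf e_i\otimes\phi(\zeta)$.

The vector $F$ is nonnegative, with $\|F\|^2\ge2^{-s}$ and $\|\int F\,d\pi\|^2\le h^s/n$. It is bounded and $O(1/h)$-Lipschitz in $\zeta$, so $g=ch^r(F-\int F\,d\pi)$ is a test function. On every sequence,

$$\|S_{t,k}(g)\|\ge ch^r\Big(\sqrt{2^{-s}k}-k\sqrt{h^s/n}\Big)\ge c'h^r\sqrt k\asymp m\,\delta(m).$$

Now apply (11).

*Hardy–Krause class.* For $a\in[0,1]^s$, let $g_a$ be half the centered version of $(i,\zeta)\mapsto\mathbf e_i\mathbf 1\{\zeta\ge a\}$. This is a test function. Fix a window of $m$ steps starting at $t$, and put $N=m/n$. For $y\in(0,1]$, coordinate $i$ of $2S_{t,\lceil my\rceil}(g_a)$ is within 1 of

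$$D_i(a,y)=\#\{t':0\le t'-t<my,\ i_{t'}=i,\ \zeta_{t'}\ge a\}-Ny\prod_{l=1}^s(1-a_l).$$

At least $n/2$ examples occur at most $2N$ times in the window. We apply Roth's argument to each of them.

Fix a dyadic volume between $1/(8N)$ and $1/(4N)$. There are at least $c\log^sN$ shapes of dyadic boxes $Q\subset[0,1]^{s+1}$ with this volume. For each shape, at least half the boxes contain none of that example's points $(\zeta_{t'},(t'-t)/m)$.

The $\pm1$ Haar function of an empty box $Q$ is orthogonal to the counting term. Its inner product with the second term has magnitude $4^{-s-1}N|Q|^2$. All these Haar functions are mutually orthogonal, so Bessel's inequality gives $\|D_i\|_2^2\ge c\log^sN$.

For large $N$, the mean of $\|S_{t,k}(g_a)\|^2$ over $a$ and $k\le m$ is therefore at least $cn\log^sN$, on every sequence and for every $t$. Average (11) over $a$ and $k$, and take expectations. Some fixed $a$ then has $\mathbf EG^2\ge c\,\delta(m)^2$. ∎
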